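\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\kr}{\boldsymbol{k}}
\newcommand{\qq}{\boldsymbol{q}}
\newcommand{\ntk}{\mathrm{NTK}}
\newcommand{\lap}{\mathrm{Lap}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the Agreement between the Predictions of\\ the Laplace and Neural Tangent Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Tangent Kernel (NTK) of a fully connected ReLU network and the Laplace kernel have the same Reproducing Kernel Hilbert Space (RKHS) on the sphere, and they perform alike in experiments. The first fact does not explain the second, because kernels with the same RKHS can learn different functions from the same data. We prove that these two kernels asymptotically learn \emph{the same function}. For every depth, every bandwidth and every input distribution, and for noisy labels whose mean is H\"older of order above $1/2$, the mean square difference between the two predictors tends to zero. This covers ridge regression, gradient flow and exact interpolation. Interpolation is inconsistent in general, so the two kernels make the same mistakes. The result holds at the standard bias scale $\beta=1$. At other scales it holds if the support has no antipodal pair, and it fails for some distribution. The key step is a bound on interpolation coefficients that is uniform over all point sets in all dimensions. We also compare the eigenfunctions of the two kernels under arbitrary distributions, a problem posed by Geifman et al., and give bounds that take effect at sample sizes polynomial in the dimension.
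\end{abstract}

\section{Introduction}

A sufficiently wide network, trained in the kernel regime, performs kernel regression with its NTK \cite{jacot,arora}. Geifman et al.\ \cite{geifman} asked whether this kernel differs in any important way from classical ones. They found that the ReLU NTK and the Laplace kernel reach nearly the same accuracy on dataset after dataset. Their theory, completed in \cite{chenxu,biettibach}, shows that the two kernels have the same RKHS on the sphere.

Equality of the RKHSs determines a kernel only up to constant factors, and such factors can change its predictions. The gap is widest when noisy labels are fitted exactly, the regime that first drew attention to the Laplace kernel as a model of networks \cite{belkin}. There the test error of either kernel stays bounded away from zero \cite{rakhlin,haas}. The learned function is shaped by the noise and by the local arrangement of the training points, and the RKHS as a set does not say what this function is.

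We show that it is the same function for both kernels. Our main result, Theorem~\ref{thm:main}, states that the NTK predictor and the Laplace predictor merge in $L^2(\mu)$ as the sample grows, for \emph{every} probability measure $\mu$ on the sphere. The measure may have atoms, live on a fractal, or mix parts of different dimensions. The convergence is uniform over ridge parameters and training times, up to and including interpolation. Depth and bandwidth are arbitrary and need not be matched, so networks of any two fixed depths also learn the same function in the kernel regime.

This is a finer property than equality of the RKHSs. The NTK has the Laplace RKHS for every bias scale $\beta>0$, but its predictions agree with those of the Laplace kernel on all distributions only when $\beta=1$. The obstruction is a second cusp of the NTK at antipodal points. It does not affect data without antipodal pairs, such as data with nonnegative features.

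Finally, we take up the problem on which \cite{geifman} closes, that of comparing eigenfunctions under non-uniform distributions. For every distribution, the ratio of the $j$th eigenvalues tends to one, and the $j$th NTK eigenfunction concentrates on Laplace eigenfunctions with nearly the same eigenvalue.

\section{Related Works}

The equality of the RKHSs was proved for two layers in \cite{geifman} and for all depths by Chen and Xu \cite{chenxu} and Bietti and Bach \cite{biettibach}. Our Lemma~\ref{lem:taylor} carries the singularity analysis of \cite{chenxu} one order further. The link between the antipodal singularity and the parity of the spectrum is from \cite{biettibach}. Eigenvalue decay rates on general domains are given in \cite{li}. For non-uniform data, \cite{basri} computes eigenfunctions of the two-layer NTK on the circle with piecewise constant densities.

Less is known about the learned function. On a one-dimensional grid, the two-layer NTK interpolant is close to linear interpolation \cite{lai}. When the sample size is proportional to the dimension, kernel matrices of suitable random data are essentially linear \cite{elkaroui}. We know of no earlier result that identifies the predictions of the two kernels for general distributions.

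The closest theory comes from spatial statistics. Stein \cite{stein88,stein93} showed that kriging with a wrong covariance is asymptotically efficient if its high-frequency behavior is right. Kirchner and Bolin \cite{kirchner} characterized this property by compactness of the relative perturbation. We use the same compactness. In those results, however, the observations are exact values of a Gaussian field with one of the two covariances. Independent label noise is far rougher, and the norm of its interpolant is dominated by the closest pairs of points. Theorem~\ref{thm:coeff} is what allows us to handle it. That theorem is a superconvergence estimate in the spirit of \cite{schaback}, but it assumes nothing about the domain or the placement of the points.

\section{Predictions of NTK vs.\ the Laplace Kernel}

In the notation introduced below, our main result is that for $\beta=1$, every input distribution $\mu$ and every sequence $\lambda_n=o(n)$,
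\[
 \E_X\sup_{0\le\lambda\le\lambda_n}\E_{\xi}\,\norm{f^\ntk_\lambda-f^\lap_\lambda}^2_{L^2(\mu)}\longrightarrow0 .
\]
We first fix notation and show that the difference of the two kernels is smoother than either of them. We then compare predictions and eigenfunctions, and end with high-dimensional and unnormalized data. Proofs are in the appendices.

\subsection{Preliminaries}

\textbf{Kernels.} Let $d\ge2$. Let $\kr^{\mathrm{FC}_\beta(L)}$ be the NTK of a fully connected ReLU network with $L\ge2$ layers, whose biases are initialized at zero and enter with a factor $\beta\ge0$. This is the kernel of \cite{geifman}, and Appendix~\ref{app:kernels} recalls its formula. We exclude $(L,\beta)=(2,0)$, which is not universal. For $x,z\in\Sp$ and $c>0$, put
\[
 \kr^\ntk=\frac{2\pi}{(1+\beta^2)L(L-1)}\,\kr^{\mathrm{FC}_\beta(L)},
 \qquad
 \kr^\lap(x,z)=\frac1c\,e^{-c\norm{x-z}} .
\]
Both kernels then have slope $-1$ at the diagonal. The scaling does not affect interpolants. It only fixes how the ridge parameters and training times of the two kernels correspond. We also use the auxiliary kernels
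\[
 \kr^0(x,z)=2-\norm{x-z},\qquad \qq(x,z)=\sum_{k\ge0}(k+1)^{-7/2}(x^Tz)^k .
\]
For coefficient vectors attached to points $x_1,\dots,x_n$, write $\ip{\alpha}{\alpha'}_{\kr}=\sum_{i,j}\alpha_i\alpha_j'\kr(x_i,x_j)$. The associated seminorms are $\norm\cdot_\ntk$, $\norm\cdot_\lap$, $\norm\cdot_0$ and $\norm\cdot_{\qq}$.

\textbf{Data.} Let $\mu$ be a Borel probability measure on $\Sp$ with support $\Omega$, and let $\norm\cdot_\mu$ be the norm of $L^2(\mu)$. Let $\hh$ and $\hh^\ntk$ be the RKHSs of $\kr^\lap$ and $\kr^\ntk$ on $\Omega$. Our positive results assume
\begin{equation}\tag{A}\label{A}
 \beta=1\qquad\text{or}\qquad\Omega\cap(-\Omega)=\emptyset .
\end{equation}
Unless stated otherwise, constants $C$ depend only on $L$ and $c$ when $\beta=1$. In particular they do not depend on $d$ or $\mu$. When $\beta\ne1$ they may also depend on $\beta$, $d$ and $\Omega$.

\textbf{Predictors.} Let $X=(x_1,\dots,x_n)\in\Omega^n$ and $y\in\R^n$. Write $K$ for the kernel matrix and $\kr_x=(\kr(x,x_i))_i$. We study
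\[
 f_\lambda(x)=w_\lambda(x)^Ty,\qquad w_\lambda(x)=\varphi_\lambda(K)\kr_x,\qquad
 \varphi_\lambda(s)=\frac1{s+\lambda}\quad\text{or}\quad\varphi_\lambda(s)=\frac{1-e^{-s/\lambda}}{s}.
\]
The first choice minimizes $\sum_i(f(x_i)-y_i)^2+\lambda\norm f^2$. The second is kernel gradient flow on $\frac12\sum_i(f(x_i)-y_i)^2$, started at zero and stopped at time $1/\lambda$. Statements cover both choices unless we say otherwise, with the same choice for the two kernels. At $\lambda=0$ we take the common limit $w_0(x)=K^+\kr_x$. This gives the minimum norm interpolant, with labels averaged at repeated points. The vector $w_\lambda(x)$ records how much each training label contributes to the prediction at $x$.

\subsection{Interpolation coefficients in $\Sp$}

We begin with the Taylor coefficients of the kernels in the variable $u=x^Tz$.

\begin{lemma}\label{lem:taylor}
The Taylor coefficients of $\kr^0$, $\kr^\lap$ and $\kr^\ntk$ are all positive, and
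\[
 a^0_k,\;a^\lap_k=\frac{k^{-3/2}}{\sqrt{2\pi}}+O(k^{-5/2}),\qquad
 a^\ntk_k=\bigl(1+(-1)^k\rho\bigr)\frac{k^{-3/2}}{\sqrt{2\pi}}+O(k^{-5/2}).
\]
Here $\rho=\rho(L,\beta)$ satisfies $|\rho|<1$, and $\rho=0$ if and only if $\beta=1$.
\end{lemma}

Under \eqref{A} it follows that exchanging the kernels in an expansion $\sum_i\alpha_i\kr(\cdot,x_i)$ changes it by at most $C\norm\alpha_{\qq}$ in $\hh$. To use this we must control the coefficients of an interpolant, which blow up as points approach each other. The next theorem shows that the blow-up is invisible in the norm $\norm\cdot_{\qq}$.

\begin{theorem}\label{thm:coeff}
Assume \eqref{A}, and let $K$ be the matrix of $\kr^\ntk$ or $\kr^\lap$ on any $n$ points of $\Omega$. Then
\[
 \norm{K^+e_j}_{\qq}\le C\qquad\text{for } j=1,\dots,n .
\]
Equivalently, if $g$ lies in the unit ball of the RKHS of $\qq$, then every coefficient of the interpolant of $g$ is at most $C$ in absolute value.
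\end{theorem}

The proof rests on an exact identity for Euclidean distances. Multiplying the interpolation equations by the distance to $x_j$ and testing them against their solution produces a sum of squares that bounds itself.

\subsection{Predictions in $\Sp$}

The sample enters our bounds through one number. Let $\tau(X)$ be the least $\tau\ge0$ such that
\begin{equation}\label{eq:tau}
 n\norm h_\mu^2\le2\sum_{i=1}^nh(x_i)^2+\tau\norm h_\hh^2\qquad\text{for all }h\in\hh .
\end{equation}

\begin{theorem}\label{thm:compare}
Assume \eqref{A}. There is a bounded nondecreasing function $\eta$, depending on $\mu$ and the kernels, with $\eta(t)\to0$ as $t\to0$ and with the following property. For all $n$, $X\in\Omega^n$ and $\lambda\ge0$, and with $t=(\lambda+\tau(X))/n$:
\begin{enumerate}
\item $\norm{f^\ntk_\lambda-f^\lap_\lambda}_\mu^2\le\eta(t)\,t\,\norm{f^\ntk_\lambda}^2_{\hh^\ntk}$ for every $y\in\R^n$;
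\item $\int\norm{w^\ntk_\lambda(x)-w^\lap_\lambda(x)}^2\,d\mu(x)\le C(\lambda+\tau(X))$.
\end{enumerate}
\end{theorem}

Part 1 treats $\tau(X)\le\lambda\ll n$, even for adversarial labels. In that range the disagreement is a vanishing fraction of $\lambda\norm{f_\lambda^\ntk}^2_{\hh^\ntk}/n$, which is itself at most $\norm y^2/n$. Part 2 treats noise near interpolation, where the RKHS norm is too large to be useful. It is here that Theorem~\ref{thm:coeff} is needed.

\begin{lemma}\label{lem:tau}
Let $x_1,\dots,x_n$ be independent with law $\mu$.
\begin{enumerate}
\item For every $\mu$, $\E\,\tau(X)\to0$ as $n\to\infty$.
\item Suppose $\mu(B(x,r))\ge ar^{d_0}$ for all $x\in\Omega$ and $r\le1$, where $a,d_0>0$. Then for large $n$, with probability at least $1-n^{-2}$,
\[
 \tau(X)\le C_{a,d_0}\,n^{-1/d_0}(\log n)^{1+1/d_0}.
\]
\end{enumerate}
\end{lemma}

Together these give the main theorem.

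\begin{theorem}\label{thm:main}
Let $\mu$ be any probability measure on $\Sp$, and assume \eqref{A}. Let $x_1,\dots,x_n$ be independent with law $\mu$, and let $y_i=f^*(x_i)+\xi_i$. Suppose $f^*$ is H\"older of order $\theta>1/2$ on $\Omega$, or $f^*\in\hh$. Suppose that, given $X$, the $\xi_i$ are centered and uncorrelated, with variances at most $\sigma^2$. Then for every sequence $\lambda_n=o(n)$,
\[
 \E_X\sup_{0\le\lambda\le\lambda_n}\E_\xi\,\norm{f^\ntk_\lambda-f^\lap_\lambda}_\mu^2\longrightarrow0 .
\]
For interpolation, $\E_\xi\norm{f^\ntk_0-f^\lap_0}_\mu^2\le C'\tau(X)$, with $C'$ independent of $n$ and $X$.
\end{theorem}

For data of intrinsic dimension $d_0$, the interpolants therefore merge at rate $n^{-1/d_0}$, up to logarithms. If $\mu$ has a density bounded above and below and the noise variance is bounded below, the expected excess risk of each interpolant is bounded away from zero \cite{haas}. By the triangle inequality, the ratio of the two risks then tends to one. For such densities we can also drop every assumption on how the labels are generated.

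\begin{theorem}\label{thm:alllabels}
Let $\beta=1$ and $d\ge4$. Let $X$ be drawn independently from a density on $\Sp$ that is bounded above and away from zero. Then
\[
 \sup_{y\in[-1,1]^n}\norm{f^\ntk_0-f^\lap_0}_\mu^2=O_{\Pb}\bigl(n^{-4/(d-1)}\log^3n\bigr).
\]
\end{theorem}

Condition \eqref{A} cannot be removed, although the RKHSs coincide without it.

\begin{theorem}\label{thm:converse}
Let $\beta\ne1$, and let $\mu$ be uniform on a great circle. Then
\[
 \liminf_{n\to\infty}\E_X\int\norm{w^\ntk_0(x)-w^\lap_0(x)}^2\,d\mu(x)>0 .
\]
Hence the conclusion of Theorem~\ref{thm:main} holds for every $\mu$ if and only if $\beta=1$.
\end{theorem}

\subsection{Eigenfunctions under non-uniform distributions}

Suppose $\Omega$ is infinite. Let $(\omega_i,\phi_i)$ and $(\omega'_j,\psi_j)$ be the eigenvalues and orthonormal eigenfunctions of $\kr^\lap$ and $\kr^\ntk$ in $L^2(\mu)$, in order of decreasing eigenvalue. Eigenvalues can be repeated, so eigenfunctions cannot be matched one by one in general. We measure instead how far $\psi_j$ spreads over the Laplace spectrum:
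\[
 \delta_j^2=\sum_i\Bigl(\frac{\omega_i-\omega_j'}{\omega_i+\omega_j'}\Bigr)^2\ip{\phi_i}{\psi_j}_\mu^2 .
\]

\begin{theorem}\label{thm:eigen}
Assume \eqref{A}. Then $\omega'_j/\omega_j\to1$ and $\delta_j\to0$ as $j\to\infty$. Moreover, every set $J$ of $N\ge2$ indices satisfies
\[
 \frac1N\sum_{j\in J}\delta_j^2\le C\Bigl(\frac{\log d}{\log N}\Bigr)^2 .
\]
\end{theorem}

By Markov's inequality, all but $\delta_j$ of the squared norm of $\psi_j$ lies on those $\phi_i$ with $|\omega_i-\omega_j'|\le\sqrt{\delta_j}\,(\omega_i+\omega_j')$. For $\beta=1$ and $\varepsilon\le1$, at most $d^{C/\varepsilon}$ eigenfunctions have $\delta_j>\varepsilon$, whatever the distribution.

\subsection{High dimension and data in $\R^d$}

Making $\tau(X)$ small can require a sample exponential in the intrinsic dimension. If the kernel matrix is not nearly singular, the label weights agree much earlier. Let $W$ be the leave-one-out matrix of ridge regression: $W_{ii}=0$, and row $i$ holds the weights that predict at $x_i$ from the other $n-1$ labels.

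\begin{theorem}\label{thm:highdim}
Let $\beta=1$ and $\lambda\ge0$. Take any $n\ge2$ points of $\Sp$, and suppose that $\Lambda=\min\{1,\lambda_{\min}(K^\lap+\lambda I)\}$ is positive. Then
\[
 \frac1n\norm{W^\ntk-W^\lap}_F^2\le C\Bigl(\frac{\log d}{\Lambda\log n}\Bigr)^2 .
\]
\end{theorem}

For $\Lambda$ bounded below, the right side is small once $n$ exceeds a large fixed power of $d$.

Off the sphere, the bias-free NTK is homogeneous of order one \cite[Theorem 4]{geifman}. Its natural partner is the homogeneous Laplace kernel $\norm x\norm z\,\kr^\lap(x/\norm x,z/\norm z)$, which was the closest to NTK in the UCI experiments of \cite{geifman}.

\begin{corollary}\label{cor:rd}
Let $\beta=0$ and $L\ge3$. Draw inputs independently from a distribution on $\R^d$ under which $\norm x$ is bounded above and away from zero. Suppose the law of $x/\norm x$ has no atoms and no antipodal pair in its support. Then the interpolation weights of NTK and of the homogeneous Laplace kernel satisfy $\E_{X,x}\norm{w^\ntk_0(x)-w_0^{\mathrm{HLap}}(x)}^2\to0$.
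\end{corollary}

\section{Conclusions}

The similarity of NTK and the Laplace kernel extends from their function spaces to the functions they learn. At the standard bias scale, and under any input distribution, their predictions merge even when both overfit, and their spectral decompositions merge as well. For large samples, the mean square behavior of a fully connected ReLU network in the kernel regime can therefore be studied with the Laplace kernel without losing constant factors.

Our results concern fixed depth, infinite width and the square loss. Theorem~\ref{thm:main} gives no rate that is uniform over all distributions, and near interpolation it uses some regularity of the target. Extending it to the hinge loss and to convolutional kernels remains open.

\appendix

\section{The difference of the two kernels}\label{app:kernels}

\subsection{Formulas for NTK and proof of Lemma~\ref{lem:taylor}}

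Put
\[
 \kappa_0(u)=1-\frac{\arccos u}\pi,\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi .
\]
By \cite[Appendix A]{geifman}, on the sphere $\kr^{\mathrm{FC}_\beta(L)}=\Theta^{(L-1)}$, where $\Sigma^{(0)}=u$, $\Theta^{(0)}=u+\beta^2$ and
\[
 \Sigma^{(h)}=\kappa_1(\Sigma^{(h-1)}),\qquad
 \Theta^{(h)}=\Theta^{(h-1)}\kappa_0(\Sigma^{(h-1)})+\Sigma^{(h)}+\beta^2 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
\emph{Positivity.} We have $\sqrt{1-u}=1-\sum_{k\ge1}b_ku^k$ with all $b_k>0$. This gives positivity for $\kr^0$ and, after exponentiation, for $\kr^\lap$.

The coefficients of $\kappa_0$ and of $\kappa_1$ are nonnegative and sum to one. Those of $\kappa_0$ are positive in degree $0$ and in odd degrees. Those of $\kappa_1$ are positive in degree $1$ and in even degrees. Coefficientwise, $\Theta^{(1)}\ge(u+\beta^2)\kappa_0$ and $\Theta^{(h)}\ge\frac12\Theta^{(h-1)}$, which settles $\beta>0$. For $\beta=0$ and $L\ge3$, note that $\Theta^{(2)}\ge\kappa_1\circ\kappa_1$ dominates a positive multiple of $(1/\pi+u/2)^{2m}$ for every $m$.

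\emph{Singularities.} Let $\mathcal A$ be the algebra of functions that are analytic in the unit disk, continue analytically across every boundary point other than $\pm1$, and are convergent power series in $t_\pm=\sqrt{2\mp2u}$ near $\pm1$. Let $F_\pm$ be the coefficient of $t_\pm$ in these series. A function $F\in\mathcal A$ continues to a larger disk slit along the real rays beyond $\pm1$. Near $\pm1$ it equals a polynomial in $u$, plus $F_\pm t_\pm$, plus $O(|1\mp u|^{3/2})$. The transfer theorem \cite[Theorem VI.5]{flajolet} therefore gives
\begin{equation}\label{eq:darboux}
 [u^k]F=-\bigl(F_++(-1)^kF_-\bigr)\frac{k^{-3/2}}{\sqrt{2\pi}}+O(k^{-5/2}).
\end{equation}
Both $\kr^0$ and $\kr^\lap$ lie in $\mathcal A$, with $F_+=-1$ and $F_-=0$.

Since $\arccos u=2\arcsin(t_+/2)=\pi-2\arcsin(t_-/2)$, we have $\kappa_0,\kappa_1\in\mathcal A$. Their expansions are
\begin{align*}
 \kappa_0&=1-t_+/\pi+O(t_+^3),& \kappa_1&=1-t_+^2/2+O(t_+^3)&&\text{near }1,\\
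 \kappa_0&=t_-/\pi+O(t_-^3),& \kappa_1&=O(t_-^3)&&\text{near }-1 .
\end{align*}
We claim that for $h\ge1$ the function $S=\Sigma^{(h)}$ lies in $\mathcal A$, with $2-2S=t_+^2(1+O(t_+))$ near $1$ and $S=S(-1)+O(t_-^3)$ near $-1$. This holds for $h=1$. Assume it for $h$. The coefficients of $S$ are nonnegative with sum one, and the first two are positive. Thus $|S(u)|<1$ on the closed disk except at $u=1$, so composing with $\kappa_0$ or $\kappa_1$ creates no new singularity. Near $1$, $\sqrt{2-2S}=t_+(1+O(t_+))$ is analytic in $t_+$. Hence $\kappa_0\circ S$ and $\kappa_1\circ S$ lie in $\mathcal A$, and the claim holds for $h+1$. We also obtain $(\kappa_0\circ S)_+=-1/\pi$ and $(\kappa_0\circ S)_-=0$.

It follows that $\Theta^{(h)}\in\mathcal A$. Since $\Theta^{(h-1)}(1)=h(1+\beta^2)$, the recursion gives
\[
 \Theta^{(h)}_+=\Theta^{(h-1)}_+-\frac{h(1+\beta^2)}\pi,\qquad\text{so}\qquad
 \Theta_+^{(L-1)}=-\frac{(1+\beta^2)L(L-1)}{2\pi}.
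\]
At the other endpoint, $\Theta^{(1)}_-=(\beta^2-1)/\pi$, and $\Theta^{(h)}_-=\Theta_-^{(h-1)}\kappa_0(\Sigma^{(h-1)}(-1))$ for $h\ge2$. Thus $\kr^\ntk$ has $F_+=-1$ and $F_-=-\rho$, where
\[
 \rho=\frac{1-\beta^2}{1+\beta^2}\cdot\frac2{L(L-1)}\prod_{h=1}^{L-2}\kappa_0\bigl(\Sigma^{(h)}(-1)\bigr).
\]
Each factor in the product lies in $[1/2,1]$. The lemma now follows from \eqref{eq:darboux}.
\end{proof}

We record the eigenvalues under the uniform measure. For non-integer $\nu>0$, the eigenvalue of $(1-u)^\nu$ on spherical harmonics of degree $m$ is a nonzero constant times $\Gamma(m-\nu)/\Gamma(m+\nu+d-1)$ \cite{baxter}. The eigenvalues of $u^k$ are nonnegative, positive for $m=k$, and zero for $m>k$. Comparing Taylor coefficients with those of $-(1-u)^{1/2}$ and $-(1-u)^{5/2}$ shows that, with constants depending on $d$, the eigenvalues are
\begin{equation}\label{eq:harmonic}
 \asymp(m+1)^{-d}\quad\text{for }\kr^0,\kr^\lap,\kr^\ntk,\qquad\qquad \asymp(m+1)^{-d-4}\quad\text{for }\qq .
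\end{equation}
This does not require \eqref{A}.

\subsection{The perturbation operator}

\begin{lemma}\label{lem:E}
Assume \eqref{A}. Let $\kr\in\{\kr^\ntk,\kr^\lap\}$, and let $\alpha,\alpha'$ be attached to points of $\Omega$.
\begin{enumerate}
\item $C^{-1}\norm\alpha_0\le\norm\alpha_{\kr}\le C\norm\alpha_0$, and $|\sum_i\alpha_i|\le\norm\alpha_{\qq}\le C\norm\alpha_0$.
\item $|\ip\alpha{\alpha'}_{\kr}-\ip\alpha{\alpha'}_0|\le C\norm\alpha_{\qq}\norm{\alpha'}_0$.
\item There is a compact self-adjoint operator $E$ on $\hh$ with $(I+E)\kr^\lap(\cdot,x)=\kr^\ntk(\cdot,x)$ and $I+E\succeq C^{-1}I$. With $s_j(E)$ its singular values and $N\ge2$,
\[
 \Bigl\|E\sum_i\alpha_i\kr^\lap(\cdot,x_i)\Bigr\|_\hh\le C\norm\alpha_{\qq},\qquad
 \sum_{j\le N}s_j(E)^2\le CN\Bigl(\frac{\log d}{\log N}\Bigr)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M_k(\alpha)=\sum_i\alpha_ix_i^{\otimes k}$. A kernel with Taylor coefficients $a_k$ has bilinear form $\sum_ka_k\ip{M_k(\alpha)}{M_k(\alpha')}$. By Lemma~\ref{lem:taylor}, the coefficients of $\kr$ and $\kr^0$ are comparable to $(k+1)^{-3/2}$. This proves part 1.

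For $\kr^\lap$, and for $\kr^\ntk$ with $\beta=1$, the coefficients of $\kr-\kr^0$ are at most $C(k+1)^{-7/4}(k+1)^{-3/4}$ in absolute value. Part 2 follows by Cauchy--Schwarz. For $\beta\ne1$ the same argument applies to $\kr^\ntk-\kr^0+\rho\sqrt{2+2u}$. By \eqref{A} and compactness, $u$ stays away from $-1$ on $\Omega\times\Omega$. There $\sqrt{2+2u}$ agrees with a $C^\infty$ zonal kernel on the sphere, whose eigenvalues decay faster than any power of the degree. Cauchy--Schwarz in the spherical harmonic basis and \eqref{eq:harmonic} bound its bilinear form by $C\norm\alpha_{\qq}\norm{\alpha'}_0$.

For part 3, let $f_\alpha=\sum_i\alpha_i\kr^\lap(\cdot,x_i)$ and $g_\alpha=\sum_i\alpha_i(\kr^\ntk-\kr^\lap)(\cdot,x_i)$. Parts 1 and 2 give $|\sum_j\alpha'_jg_\alpha(x'_j)|\le C\norm\alpha_{\qq}\norm{\alpha'}_\lap$ for all points $x_j'\in\Omega$ and all $\alpha'$. Hence $g_\alpha\in\hh$, with $\norm{g_\alpha}_\hh\le C\norm\alpha_{\qq}\le C\norm{f_\alpha}_\hh$. So $f_\alpha\mapsto g_\alpha$ extends to a bounded operator $E$. It is self-adjoint because the kernels are symmetric, and part 1 gives $I+E\succeq C^{-1}I$.

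The maps $f_\alpha\mapsto M_k(\alpha)$ also extend to $\hh$, and
\[
 \norm f_\hh^2=\sum_ka_k^\lap\norm{M_kf}^2,\qquad
 \norm{Ef}_\hh^2\le C\sum_k(k+1)^{-2}a_k^\lap\norm{M_kf}^2 .
\]
The subspace on which $M_k=0$ for all $k<m$ has codimension less than $d^m$. Thus $s_j(E)\le C/(m+1)$ for $j\ge d^m$, and so $s_j(E)\le C/(1+\log_dj)$. In particular $E$ is compact. Splitting the sum at $j=\sqrt N$ gives the last bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:coeff}}

Suppose first that the points are distinct. All kernel matrices are then positive definite, since all Taylor coefficients are positive and polynomials interpolate arbitrary data. Relabel the points so that the distinguished one is $x_0$.

\emph{Step 1: an identity for distances.} For $i,l\ne0$ put
\[
 r_i=\norm{x_i-x_0},\qquad B_{il}=\tfrac12\bigl(r_i+r_l-\norm{x_i-x_l}\bigr),\qquad v_{i,k}=x_i^{\otimes k}-x_0^{\otimes k}.
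\]
Then
\begin{equation}\label{eq:B}
 2B_{il}=\ip{e_i-e_0}{e_l-e_0}_0=\sum_{k\ge1}a_k^0\ip{v_{i,k}}{v_{l,k}},
\end{equation}
so $B$ is positive definite. Also $B_{il}(r_i+r_l-B_{il})=\frac14\bigl((r_i+r_l)^2-\norm{x_i-x_l}^2\bigr)$. By the law of cosines this reads
\begin{equation}\label{eq:identity}
 (r_i+r_l)B_{il}=B_{il}^2+\tfrac12\ip{v_{i,1}}{v_{l,1}}+\tfrac12r_ir_l .
\end{equation}
Let $b$ solve $Bb=\mathbf 1$, and put $s=\sum_ib_ir_i$ and $m_k=\sum_ib_iv_{i,k}$. Multiply \eqref{eq:identity} by $b_ib_l$ and sum over $i$ and $l$:
\[
 2s=\sum_{i,l}b_ib_lB_{il}^2+\tfrac12\norm{m_1}^2+\tfrac12s^2 .
\]
The first term on the right is nonnegative by the Schur product theorem, and $2s-s^2/2\le2$. Therefore
\begin{equation}\label{eq:selfbound}
 0\le s\le4,\qquad\norm{m_1}\le2,\qquad\sum_{i,l}b_ib_lB_{il}^2\le2 .
\end{equation}

\emph{Step 2: higher moments.} Put $S_k=\sum_ib_i\,v_{i,k}\otimes v_{i,1}$. Squaring \eqref{eq:B} gives
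\[
 4\sum_{i,l}b_ib_lB_{il}^2=\sum_{k,k'\ge1}a^0_ka^0_{k'}\Bigl\|\sum_ib_i\,v_{i,k}\otimes v_{i,k'}\Bigr\|^2\ge a_1^0\sum_{k\ge1}a_k^0\norm{S_k}^2 .
\]
By \eqref{eq:selfbound}, $\sum_kk^{-3/2}\norm{S_k}^2$ is bounded by an absolute constant. Next,
\[
 v_{i,k+1}=v_{i,k}\otimes x_0+x_0^{\otimes k}\otimes v_{i,1}+v_{i,k}\otimes v_{i,1},
\]
so $\norm{m_{k+1}}\le\norm{m_k}+\norm{m_1}+\norm{S_k}$. It follows that $\norm{m_k}^2\le8k^2+2k\sum_{l<k}\norm{S_l}^2$, and hence
\begin{equation}\label{eq:moments}
 \sum_{k\ge1}k^{-7/2}\norm{m_k}^2\le8\sum_{k\ge1}k^{-3/2}+2\sum_{l\ge1}\norm{S_l}^2\sum_{k>l}k^{-5/2}\le C .
\end{equation}
Define $\nu=-\frac12\sum_{i\ne0}b_i(e_i-e_0)$. Its entries sum to zero and $M_k(\nu)=-m_k/2$, so \eqref{eq:moments} gives $\norm\nu_{\qq}\le C$.

Let $K^0$ be the matrix of $\kr^0$. We have $(K^0\nu)_0=s/2$. For $i\ne0$, \eqref{eq:B} gives $(K^0\nu)_i-(K^0\nu)_0=-(Bb)_i=-1$. Thus
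\[
 K^0\nu=e_0+(s/2-1)\mathbf 1,\qquad|s/2-1|\le1 .
\]

\emph{Step 3: passing to $K$.} Let $\zeta=\nu-K^{-1}e_0$. Then $K\zeta=(s/2-1)\mathbf1+(K-K^0)\nu$. By Lemma~\ref{lem:E},
\[
 \norm\zeta_0^2\le C\,\zeta^TK\zeta\le C\Bigl(\Bigl|\sum_i\zeta_i\Bigr|+\norm\nu_{\qq}\norm\zeta_0\Bigr)\le C\norm\zeta_0 .
\]
Hence $\norm\zeta_{\qq}\le C\norm\zeta_0\le C$, and $\norm{K^{-1}e_0}_{\qq}\le\norm\nu_{\qq}+\norm\zeta_{\qq}\le C$.

\emph{Repeated points.} The range of $K$ consists of the vectors that are constant on each group of equal points. If $x_j$ occurs $p$ times, then $KK^+e_j$ equals $1/p$ on its group and $0$ elsewhere. Summing the entries of $K^+e_j$ within groups therefore gives $1/p$ times the vector just bounded for the distinct points. This summation does not change $\norm\cdot_{\qq}$.

The second form of the theorem follows by duality, since $(K^+g(X))_j=(K^+e_j)^Tg(X)$. \qed

\section{Comparison of the predictors}

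\subsection{Proof of Theorem~\ref{thm:compare}}

Write $K=K^\lap$, $K'=K^\ntk$ and $\tau=\tau(X)$. Let $S:\hh\to\R^n$ be evaluation on $X$, and let $\iota:\hh\to L^2(\mu)$ be the inclusion. Put $\widehat T=S^*S$ and $T=\iota^*\iota$. Then $K=SS^*$, and \eqref{eq:tau} says that $nT\preceq2\widehat T+\tau I$. We treat $\lambda>0$. The case $\lambda=0$ follows by taking the limit, since the function $\eta$ below is continuous.

\emph{Reduction to resolvents.} Let $\Gamma$ consist of the arc $\{|\zeta|=1,\ |\arg\zeta|\le3\pi/4\}$ and the two rays $\{|\zeta|\ge1,\ \arg\zeta=\pm3\pi/4\}$, oriented upwards. Both filters can be written, for $s\ge0$, as
\begin{equation}\label{eq:contour}
 \varphi_\lambda(s)=\int_\Gamma\frac{dm(\zeta)}{s+\lambda\zeta},\qquad\text{with}\quad\int_\Gamma|\zeta|\,|dm(\zeta)|<\infty .
\end{equation}
For ridge regression $m$ is the unit mass at $1$. For gradient flow $dm=e^\zeta d\zeta/(2\pi i\zeta)$, by the residue theorem. For $z=\lambda\zeta$ with $\zeta\in\Gamma$, we have $|s+z|\ge\cos(3\pi/8)(s+|z|)$. Hence
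\begin{equation}\label{eq:sector}
 \frac1{|s+z|}\le\frac3{s+\lambda}\le3\varphi_\lambda(s).
\end{equation}

\emph{One resolvent.} Complexify all spaces. Let $D_z$ be the NTK ridge predictor minus the Laplace ridge predictor, both with parameter $z$. Put $\alpha_z=(K'+z)^{-1}y$ and $g_z=ES^*\alpha_z$. The NTK predictor is $S^*\alpha_z+g_z$. Since $y=(K+z)\alpha_z+Sg_z$, the Laplace predictor is $S^*\alpha_z+S^*(K+z)^{-1}Sg_z$. Therefore
\[
 D_z=z(\widehat T+z)^{-1}g_z .
\]
Recall that $nt=\lambda+\tau$. For $s\ge0$,
\[
 \frac{(2s+\tau)\lambda^2}{(s+\lambda)^2}\le(2\lambda+\tau)\frac\lambda{s+\lambda}\le\frac{2(nt)^2}{s+nt}.
\]
Also $\widehat T+nt\succeq\frac n2(T+t)$. Combining these facts with \eqref{eq:tau} and \eqref{eq:sector},
\[
 n\norm{D_z}_\mu^2\le\ip{(2\widehat T+\tau)D_z}{D_z}_\hh\le36|\zeta|^2\,nt^2\,\ip{(T+t)^{-1}g_z}{g_z}_\hh .
\]
In terms of the contraction $R_t=t^{1/2}(T+t)^{-1/2}$, this is
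\begin{equation}\label{eq:master}
 \norm{D_z}_\mu\le6|\zeta|\sqrt t\;\norm{R_tES^*\alpha_z}_\hh .
\end{equation}

\emph{Part 1.} Functions in $\hh$ are continuous on the support $\Omega$, so $T$ is injective and $R_t\to0$ strongly as $t\to0$. Since $E$ is compact, $\norm{R_tE}\to0$. This norm is bounded, continuous and nondecreasing in $t$. By Lemma~\ref{lem:E} and \eqref{eq:sector},
\[
 \norm{S^*\alpha_z}_\hh\le C\norm{\alpha_z}_\ntk\le3C\norm{f_\lambda^\ntk}_{\hh^\ntk}.
\]
Integrating \eqref{eq:master} by means of \eqref{eq:contour} proves part 1, with $\eta(t)=C\norm{R_tE}^2$.

\emph{Part 2.} Coordinate $j$ of $w_\lambda$ is the predictor for $y=e_j$. Let $D_z^{(j)}$ be $D_z$ for these labels, and let $Q$ be the matrix of $\qq$ on $X$. The matrix $Q$ vanishes on the null space of $K'$, which consists of the vectors that sum to zero on each group of equal points. By \eqref{eq:master} and Lemma~\ref{lem:E}, and then by \eqref{eq:sector} and Theorem~\ref{thm:coeff},
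\[
 \sum_j\norm{D_z^{(j)}}_\mu^2\le C|\zeta|^2t\,\tr\bigl(Q\,|K'+z|^{-2}\bigr)\le C|\zeta|^2t\,\tr\bigl(Q\,((K')^+)^2\bigr)\le C|\zeta|^2\,tn .
\]
Minkowski's integral inequality and \eqref{eq:contour} complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tau}}

We use the matrix Bernstein inequality with intrinsic dimension \cite[Theorem 7.7.1]{tropp} in the following form. Let $Z_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators. Suppose $\norm{Z_i}\le v$, $\norm{\sum_i\E Z_i^2}\le v$ and $\tr\sum_i\E Z_i^2\le w$. Then for $0<s\le1$,
\begin{equation}\label{eq:bernstein}
 \Pb\Bigl(\lambda_{\max}\Bigl(\sum_iZ_i\Bigr)>s\Bigr)\le4\Bigl(1+\frac wv\Bigr)e^{-s^2/(3v)} .
\end{equation}
To obtain this form, enlarge the variance bound by a rank-one term so that its norm is $v$. For $s<\sqrt v+v/3$, the range excluded in \cite{tropp}, the right side exceeds one. The bound passes to operators through finite-dimensional compressions.

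Fix $\varepsilon>0$, and put $\chi_x=(nT+\varepsilon)^{-1/2}\kr^\lap(\cdot,x)$ and
\[
 Y=n\,\E[\chi_x\otimes\chi_x]-\sum_i\chi_{x_i}\otimes\chi_{x_i}.
\]
Note that $n\,\E[\chi_x\otimes\chi_x]\preceq I$. If $Y\preceq\frac12I$, then $nT-\widehat T\preceq\frac12(nT+\varepsilon)$, which means $\tau(X)\le\varepsilon$.

Every $h\in\hh$ satisfies $|h(x)-h(z)|^2\le2\norm{x-z}\,\norm h_\hh^2$. So $h(x)^2\le2h(z)^2+4r\norm h_\hh^2$ for $z\in B(x,r)$. Averaging over this ball gives, for every $r>0$,
\begin{equation}\label{eq:leverage}
 p(x):=\norm{\chi_x}^2=\sup_{h\ne0}\frac{h(x)^2}{n\norm h_\mu^2+\varepsilon\norm h_\hh^2}\le\max\Bigl\{\frac2{n\mu(B(x,r))},\ \frac{4r}\varepsilon\Bigr\}.
\end{equation}
We also have $0<p(x)\le1/(c\varepsilon)$.

\emph{Part 2.} Take $r=(100\log n/(an))^{1/d_0}$ and $\varepsilon=200\,r\log n$. For large $n$, \eqref{eq:leverage} gives $p\le v:=1/(50\log n)$ on $\Omega$. Apply \eqref{eq:bernstein} to $Y$ with $w=nv^2$ and $s=1/2$. The failure probability is at most $4(1+nv)n^{-50/12}\le n^{-2}$.

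\emph{Part 1.} Here a factor $\log n$ cannot be afforded, so we separate points according to the size of $p$. For $m\in\mathbb Z$ let
\[
 \Omega_m=\{x\in\Omega:\ 2^{-m-1}<p(x)\le2^{-m}\},\qquad r_m=\varepsilon2^{-m-3}.
\]
By \eqref{eq:leverage}, $n\mu(B(x,r_m))\le2^{m+2}$ for $x\in\Omega_m$. A maximal $r_m$-separated subset of $\Omega_m$ has at most $N_m=(1+2/r_m)^d$ points. Hence $n\mu(\Omega_m)\le2^{m+2}N_m$.

Write $Y=\sum_mY_m$, where $Y_m$ is defined like $Y$ with $\chi_x$ replaced by $\chi_x\mathbf 1_{\Omega_m}(x)$. For $m\ge0$, apply \eqref{eq:bernstein} to $Y_m$ with $v=2^{-m}$, $w=v^2n\mu(\Omega_m)$ and $s=2^{-m/4}$:
\[
 \Pb\bigl(\lambda_{\max}(Y_m)>2^{-m/4}\bigr)\le20N_m\exp(-2^{m/2}/3).
\]
Suppose $\Omega_m$ is empty for all $m<m_0$, where $m_0\ge16$. Since $\sum_{m\ge16}2^{-m/4}<1/2$,
\begin{equation}\label{eq:tail}
 \Pb(\tau(X)>\varepsilon)\le20\sum_{m\ge m_0}\bigl(1+2^{m+4}/\varepsilon\bigr)^d\exp(-2^{m/2}/3).
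\end{equation}

By compactness, $\inf_{x\in\Omega}\mu(B(x,r))>0$ for each $r>0$. So for fixed $\varepsilon$, \eqref{eq:leverage} gives $\sup_\Omega p\to0$ as $n\to\infty$. We may then let $m_0\to\infty$, and $\Pb(\tau(X)>\varepsilon)\to0$. For $c\varepsilon\ge2^{16}$ we may take $m_0=\lfloor\log_2(c\varepsilon)\rfloor$ for every $n$. In that range \eqref{eq:tail} is a bound that is independent of $n$ and integrable in $\varepsilon$. Dominated convergence gives $\E\,\tau(X)\to0$. \qed

\subsection{Proof of the main theorem}

We need two interpolants of controlled norm. In this subsection and the next, constants may depend on $d$.

\begin{lemma}\label{lem:sobolev}
Let $x_1,\dots,x_n\in\Omega$.
\begin{enumerate}
\item If $f^*$ is H\"older of order $\theta\in(1/2,1]$ on $\Omega$, then some $h\in\hh$ agrees with $f^*$ at all $x_i$ and has $\norm h_\hh^2\le C_{f^*}\,n$.
\item Suppose $n\ge2$ and the points are distinct, and let $\Delta_i=\min_{l\ne i}\norm{x_i-x_l}$. For every $y$, some $h\in\hh$ has $h(x_i)=y_i$ for all $i$ and $\norm h_\hh^2\le C\sum_iy_i^2/\Delta_i$.
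\end{enumerate}
\end{lemma}

\begin{proof}
Let $D\in\{d,d+1\}$ be odd, and put $s=(D+1)/2$, an integer. On $\R^D$ the Laplace kernel has Fourier transform proportional to $(c^2+\norm\omega^2)^{-s}$, so its RKHS is the Sobolev space $W^{s,2}(\R^D)$. It suffices to construct $h$ in this space and restrict it to $\Omega$.

For part 2, take a smooth bump $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. The functions $y_i\chi((x-x_i)/\Delta_i)$ have disjoint supports and squared norms at most $Cy_i^2\Delta_i^{D-2s}=Cy_i^2/\Delta_i$. Let $h$ be their sum.

For part 1, extend $f^*$ to a bounded H\"older function on $\R^D$. Let $f_m$ be its mollification at scale $2^{-m}$, and put $g_m=f_{m+1}-f_m$. Derivatives of $g_m$ of order $0\le j\le s$ are $O(2^{m(j-\theta)})$.

Take a smooth compactly supported $\chi\ge0$ with $\sum_{v\in\mathbb Z^D}\chi(x-v)=1$. Let $\chi_m$ be the sum of those functions $\chi(2^mx-v)$ that are nonzero at some $x_i$. Then $\chi_m(x_i)=1$, derivatives of $\chi_m$ of order $j$ are $O(2^{mj})$, and its support has volume $O(n2^{-mD})$. Hence
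\[
 \norm{\chi_mg_m}^2_{W^{s,2}}=O\bigl(n\,2^{-mD}\,2^{2m(s-\theta)}\bigr)=O\bigl(n\,2^{m(1-2\theta)}\bigr).
\]
The series $h=\chi_0f_0+\sum_{m\ge0}\chi_mg_m$ therefore converges and has norm $O(\sqrt n)$. At each $x_i$ it telescopes to $f^*(x_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $X$, and write $\tau=\tau(X)$. Both filters satisfy $\varphi_\lambda(s)\le\min\{1/s,1/\lambda\}$.

Suppose $\tau<\lambda\le\lambda_n$. Since $\lambda s\varphi_\lambda(s)^2\le1$, we have $\lambda\norm{f^\ntk_\lambda}^2_{\hh^\ntk}\le\norm y^2$. Part 1 of Theorem~\ref{thm:compare} gives
\[
 \E_\xi\norm{f_\lambda^\ntk-f_\lambda^\lap}_\mu^2\le2\eta(2\lambda_n/n)\,\bigl(\norm{f^*}_\infty^2+\sigma^2\bigr).
\]

Suppose $\lambda\le\tau$. The predictors are linear in $y$ and the noise is centered, so the expected squared difference is the sum of a signal term and a noise term. Part 2 of Theorem~\ref{thm:compare} bounds the noise term by $2C\sigma^2\tau$. For the signal term, take $h$ from Lemma~\ref{lem:sobolev}, or $h=f^*$ if $f^*\in\hh$. Since $s\varphi_\lambda(s)^2\le1/s$, the NTK predictor for the labels $h(X)$ has squared norm at most $\norm h^2_{\hh^\ntk}=O(n)$. Part 1 of Theorem~\ref{thm:compare} then bounds the signal term by $O(\tau)$.

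The second case includes $\lambda=0$. Together the two cases bound the supremum over $\lambda$ by $C'\bigl(\tau(X)+\eta(2\lambda_n/n)\bigr)$. Its expectation tends to zero by Lemma~\ref{lem:tau}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rd}]
The directions of the training points are almost surely distinct. For either homogeneous kernel, the $i$th interpolation weight at $x$ is then $\norm x/\norm{x_i}$ times the weight for the normalized points. These factors are bounded, and the law of the directions satisfies \eqref{A}. Apply part 2 of Theorem~\ref{thm:compare} and Lemma~\ref{lem:tau}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alllabels}}

The points are almost surely distinct. Put $\alpha=(K^\ntk)^{-1}y$, $f=f_0^\ntk$ and $t=\tau(X)/n$. Taking $z=\lambda\to0$ in \eqref{eq:master} gives
\[
 \norm{f-f_0^\lap}_\mu^2\le Ct\norm\alpha_{\qq}^2 .
\]
Let $A_m$ be the squared norm of the degree-$m$ harmonic component of the measure $\sum_i\alpha_i\delta_{x_i}$, and put $z_m=(m+1)^{-d}$. By \eqref{eq:harmonic} and the bounds on the density,
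\[
 \norm\alpha_{\qq}^2\asymp\sum_mz_m^{1+4/d}A_m,\qquad\norm f_\hh^2\asymp\sum_mz_mA_m,\qquad\norm f_\mu^2\asymp\sum_mz_m^2A_m .
\]
For $d\ge4$ we have $z_m^{4/d}t^{1-4/d}\le z_m+t$. Using this, and then \eqref{eq:tau} with $|f(x_i)|\le1$,
\[
 t\norm\alpha_{\qq}^2\le Ct^{4/d}\bigl(\norm f_\mu^2+t\norm f_\hh^2\bigr)\le Ct^{4/d}\bigl(1+t\norm f_\hh^2\bigr).
\]
Since $f$ is the interpolant of least $\hh^\ntk$ norm, Lemma~\ref{lem:sobolev} gives $\norm f_\hh^2\le C\sum_i1/\Delta_i$ for all $y\in[-1,1]^n$.

The upper bound on the density gives $\Pb(\Delta_i\le r)\le Cnr^{d-1}$. Hence $\E\sum_i1/\Delta_i\le Cn^{d/(d-1)}$. Lemma~\ref{lem:tau} with $d_0=d-1$ gives $t=O_\Pb\bigl((\log n/n)^{d/(d-1)}\bigr)$. The resulting bound is
\[
 O_\Pb\bigl(n^{-4/(d-1)}(\log n)^{(d+4)/(d-1)}\bigr),
\]
and $(d+4)/(d-1)<3$. \qed

\section{Proof of Theorem~\ref{thm:converse}}

Parametrize the circle by an angle $\vartheta$, and regard each kernel as an even $2\pi$-periodic function. By the proof of Lemma~\ref{lem:taylor}, both are smooth on $[0,\pi]$ up to the endpoints. In the sense of distributions,
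\[
 (\kr^\ntk)''=-2\delta_0-2\rho\,\delta_\pi+R^\ntk,\qquad(\kr^\lap)''=-2\delta_0+R^\lap,
\]
where $\rho\ne0$. Each remainder $R$ is even and smooth on $[0,\pi]$, so it is Lipschitz on the circle. By \eqref{eq:harmonic} with $d=2$, both RKHSs equal $W^{1,2}$ of the circle. The translates of $R$ are bounded in this space, and therefore
\begin{equation}\label{eq:R}
 \sup_\vartheta\Bigl|\sum_i\alpha_iR(\vartheta-\vartheta_i)\Bigr|\le C\norm\alpha_{\kr}.
\end{equation}

Fix $j$. Let $G_j$ be the event that no other sample point lies within $1/n$ of $\vartheta_j$ or of $\vartheta_j+\pi$, while some other sample point lies within $2/n$ of $\vartheta_j$. Its probability tends to $e^{-2/\pi}-e^{-3/\pi}>0$.

For either kernel, the interpolant of $e_j$ has coefficients $\alpha=K^{-1}e_j$, and its squared norm is $\norm\alpha_{\kr}^2=\alpha_j$. On $G_j$ this number is of order $n$. It is $O(n)$ by comparison with a tent function of half-width $1/n$. It is at least a constant times $n$ because the interpolant drops from $1$ to $0$ within distance $2/n$.

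Let $D_j$ be the difference of the two interpolants of $e_j$. Put $\vartheta^*=\vartheta_j+\pi$ and $I=(\vartheta^*-1/n,\vartheta^*+1/n)$. On $G_j$, the only atom of $D_j''$ in $I$ is $-2\rho\,\alpha_j^\ntk\delta_{\vartheta^*}$. The rest of $D_j''$ is $O(\sqrt n)$ there, by \eqref{eq:R}. So on $I$,
\[
 D_j(\vartheta)=(\text{an affine function})-\rho\,\alpha_j^\ntk|\vartheta-\vartheta^*|+O(n^{-3/2}).
\]
The squared $L^2(I)$ distance from $|\vartheta-\vartheta^*|$ to the affine functions is $n^{-3}/6$. For large $n$ we conclude that $\norm{D_j}_\mu^2\ge c_1/n$ on $G_j$, with $c_1>0$ independent of $n$. Summing over $j$ and taking expectations proves the lower bound.

For $f^*=0$ and uncorrelated noise of variance one, this sum equals $\E_\xi\norm{f_0^\ntk-f_0^\lap}_\mu^2$. So the conclusion of Theorem~\ref{thm:main} fails. \qed

\section{Eigenfunctions and high dimension}

\begin{proof}[Proof of Theorem~\ref{thm:eigen}]
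The two integral operators on $L^2(\mu)$ are $P=\iota\iota^*$ and $P'=\iota(I+E)\iota^*$. Since $\hh$ contains the polynomials, it is dense in $L^2(\mu)$. Both operators are therefore injective, and both systems of eigenfunctions are orthonormal bases. Each of the sequences
\[
 u_i=\iota^*\phi_i/\sqrt{\omega_i},\qquad u_j'=(I+E)^{1/2}\iota^*\psi_j/\sqrt{\omega_j'}
\]
is orthonormal in $\hh$.

The eigenvalue comparison is a classical argument for compact relative perturbations \cite{gohberg}. Let $\varepsilon_j$ be the norm of $E$ restricted to the closed span of $\{u_i\}_{i\ge j}$. By compactness $\varepsilon_j\to0$. A unit vector $\phi$ orthogonal to $\phi_1,\dots,\phi_{j-1}$ satisfies
\[
 \ip{P'\phi}\phi_\mu\le(1+\varepsilon_j)\norm{\iota^*\phi}_\hh^2\le(1+\varepsilon_j)\omega_j .
\]
The min-max principle gives $\omega_j'\le(1+\varepsilon_j)\omega_j$. The same argument with $\{u_i'\}$ and the compact operator $(I+E)^{-1}-I$ gives $\omega_j\le(1+o(1))\omega_j'$.

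Next, $(P-\omega_j')\psi_j=-\iota E\iota^*\psi_j$ and $\norm{(P+\omega_j')^{-1}\iota}\le1/(2\sqrt{\omega_j'})$. Hence
\[
 \delta_j=\norm{(P+\omega_j')^{-1}(P-\omega_j')\psi_j}_\mu\le\tfrac12\norm{E(I+E)^{-1/2}u_j'}_\hh .
\]
A compact operator maps an orthonormal sequence to a null sequence, so $\delta_j\to0$. Ky Fan's maximum principle gives $\sum_{j\in J}\delta_j^2\le C\sum_{j\le N}s_j(E)^2$, and Lemma~\ref{lem:E} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:highdim}]
Take $\Omega=\Sp$. Put $A=(K^\lap+\lambda I)^{-1}$, $v_i=1/A_{ii}$ and $V=\diag(v_i)$, and let primes denote the same objects for NTK. The leave-one-out formula \cite[Section 5.4.2]{rasmussen} gives $W^\lap=I-VA$ and $W^\ntk=I-V'A'$. We have $v_i,v_i'\le C+\lambda$, and $A'\preceq CA$ by Lemma~\ref{lem:E}. Therefore
\begin{equation}\label{eq:VA}
 \norm V\,\norm A\le C/\Lambda,\qquad\norm{V'}\,\norm{A'}\le C/\Lambda .
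\end{equation}

Let $F=A^{1/2}(K^\ntk-K^\lap)A^{1/2}$. Then $F=U^*EU$ for the contraction $U=S^*A^{1/2}$, and $I+F\succeq C^{-1}I$. With $H=F(I+F)^{-1}$, Lemma~\ref{lem:E} gives
\[
 A-A'=A^{1/2}HA^{1/2},\qquad\norm H_F^2\le C\sum_{j\le n}s_j(E)^2\le Cn\Bigl(\frac{\log d}{\log n}\Bigr)^2 .
\]
Now write
\[
 W^\ntk-W^\lap=V(A-A')+(V-V')A' .
\]
By \eqref{eq:VA}, the first term has Frobenius norm at most $C\Lambda^{-1}\norm H_F$.

For the second term, introduce the unit vectors $b_i=\sqrt{v_i}\,A^{1/2}e_i$. Then $v_i-v_i'=-(b_i^THb_i)\,v_i'$. So row $i$ has squared norm
\[
 (b_i^THb_i)^2\,(v_i')^2\,\norm{A'e_i}^2\le\norm{Hb_i}^2\,v_i'\,\norm{A'}\le C\Lambda^{-1}\norm{Hb_i}^2 .
\]
Finally, $\sum_i\norm{Hb_i}^2=\norm{HA^{1/2}V^{1/2}}_F^2\le C\Lambda^{-1}\norm H_F^2$. Both terms thus have squared Frobenius norm at most $C\Lambda^{-2}\norm H_F^2$, which proves the theorem.
\end{proof}

\end{document}
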